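# Directional Derivative of Set-Valued Mappings Defined by Convex Inequalities: Exact Criteria under an Error Bound, and an Application

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia, Wang and Zhang (2003) studied the directional derivative, in the sense of Tyurin and Banks & Jacobs, of $G(x)=\{z\mid Az\le h(x)\}$ for a constant matrix and a nondegenerate, irredundant system. We give a necessary and sufficient condition for the derivative to exist for any compactly indexed convex inequality system with directionally differentiable data, bounded solution set and a uniform error bound. For $n$ linear inequalities with a moving matrix, however degenerate, the condition is decided by at most $2n$ linear programs, and the derivative is an explicit pair of polytopes. The criterion remains finite when smooth constraints with positive definite Hessians are added, provided their active gradients are independent modulo the active rows. As an application, we characterize the differentiability of a bounded optimal set of a linear program with all data perturbed, when the active rows are independent.

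*Keywords:* Set-valued mapping, directional derivative, pairs of convex sets, difference of sublinear functions, perturbed linear programming

*2020 Mathematics Subject Classification:* 26E25, 49J53, 52A20, 90C31

## 1. Introduction

Derivatives whose values are pairs of convex sets go back to Tyurin (1965) and Banks and Jacobs (1970). Their existence is a strong property. Demyanov, Lemaréchal and Zowe (1985) and Lemaréchal and Zowe (1991) discussed the difficulties of differentiating convex-valued mappings and proposed other approximations. This paper determines when the derivative exists for mappings given by inequalities.

Write $\mathcal L(\mathbb R^m)$ for the nonempty compact convex subsets of $\mathbb R^m$, $\delta^*(\cdot\mid U)$ for the support function of $U$, and $\mathbb S$ for the Euclidean unit sphere. The Hausdorff distance is
$$\rho_H(U,V)=\max_{u\in\mathbb S}|\delta^*(u\mid U)-\delta^*(u\mid V)|.$$
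A point $x$ and a direction $v$ in the parameter space are fixed throughout, and $G_\alpha=G(x+\alpha v)$.

**Definition 1.1.** $G$ is *directionally differentiable* at $x$ in $v$, with derivative $[U,V]$, if $U$, $V$ and the sets $G_\alpha$ for small $\alpha\ge0$ belong to $\mathcal L(\mathbb R^m)$ and
$$\rho_H(G_\alpha+\alpha V,\ G_0+\alpha U)=o(\alpha)\qquad(\alpha\downarrow0).$$

Put
$$\sigma_\alpha=\delta^*(\cdot\mid G_\alpha),\qquad \Delta_\alpha=(\sigma_\alpha-\sigma_0)/\alpha ,$$
and call a function *DS* if it is a difference of two finite sublinear functions on $\mathbb R^m$. The definition then asks that $\Delta_\alpha$ converge uniformly on $\mathbb S$ and that the limit be DS.

Pecherskaya (1982, 1986) treated the mapping $\{z\mid Az\le x\}$. Xia, Wang and Zhang (2003, Theorem 2.9) treated
$$G(x)=\{z\mid Az\le h(x)\},\tag{1}$$
assuming that $G(x)$ is bounded, that the active rows are independent at each vertex, and that no row is redundant. For a constant matrix, nondegeneracy can be avoided through the basis decomposition of Walkup and Wets (1969). Liu, Bunea and Niles-Weed (2023) obtained directional differentiability in $C(\mathbb S)$ for possibly degenerate optimal sets under right-hand side perturbations.

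For general convex constraints, the limit of $\Delta_\alpha(u)$ at a fixed $u$ is given by the max-min formula of Gol'shtein (1972) and Hogan (1973); see also Bonnans and Shapiro (2000). Kaido and Santos (2014) gave sufficient conditions for differentiability in $C(\mathbb S)$. They work with smooth constraints and independent active gradients, and exclude flat faces whose slope moves.

We allow all data to move and prove conditions that are both necessary and sufficient. The first two results below assume directionally differentiable data, a bounded set $G(x)$, and a uniform error bound, for which Slater's condition suffices.

1. For compactly indexed convex systems, $G$ is directionally differentiable exactly when the max-min function coincides with the corresponding min-min function and is DS. We also compute the infimum of the first-order error over all pairs $[U,V]$ (Theorem 2.6).
2. For $A(x)z\le h(x)$, possibly together with curved constraints satisfying AM3 below, both requirements reduce to one scalar inequality for each row of $A$ (Theorem 3.4). No nondegeneracy is required among the rows. In the linear case the test takes polynomial time for rational data.
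3. For linear systems of fixed size with nonempty bounded solution sets, and with no regularity assumption, every directionally differentiable mapping agrees up to $o(\alpha)$ with one of the form (1) (Theorem 3.7).

Section 2 treats general convex systems. Section 3 contains the finite criterion, examples concerning its hypotheses, and a correction of the derivative formula of Xia, Wang and Zhang. Section 4 deals with optimal sets of linear programs.

## 2. Directional derivative for convex inequality systems

Let $T$ be a compact metric space, possibly finite, and
$$G(x)=\{z\in\mathbb R^m\mid g_s(x,z)\le0,\ s\in T\}.\tag{2}$$
Set $g^\alpha_s(z)=g_s(x+\alpha v,z)$. We use two assumptions.

**AM1** For small $\alpha\ge0$, the real function $g_s^\alpha(z)$ is continuous in $(s,z)$ and convex in $z$. The limit
$$\ell_s(z)=\lim_{\alpha\downarrow0}\frac{g^0_s(z)-g^\alpha_s(z)}{\alpha}$$
exists uniformly for $s\in T$ and $z$ in bounded sets. In particular, $\ell$ is continuous.

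**AM2** There are a closed ball $B$ with $G_0\subset\operatorname{int}B$ and a constant $\kappa$ such that, for all small $\alpha\ge0$, the set $G_\alpha$ is nonempty and
$$\operatorname{dist}(z,G_\alpha)\le\kappa\max_{s\in T}\,[g_s^\alpha(z)]_+\qquad(z\in B).$$

**Remark 2.1.** If AM1 holds and $G_0$ is nonempty and bounded, each of the following implies AM2.

(a) There is $\hat z$ with $g^0_s(\hat z)<0$ for all $s$.

(b) The system is (1), and $G_\alpha\neq\emptyset$ for small $\alpha$.

(c) The system is finite and linear. It consists of equations, written as pairs of inequalities, whose rows are independent at $\alpha=0$, and of inequalities that hold strictly at some $\hat z\in G_0$.

Case (b) is Hoffman's (1952) bound, and the other two go back to Robinson (1975a, 1975b). In (a), choose $\eta>0$ with $g_s^\alpha(\hat z)\le-\eta$ for all $s$ and small $\alpha$. If $z$ has residual $r=\max_s[g_s^\alpha(z)]_+$, then $(\eta z+r\hat z)/(\eta+r)\in G_\alpha$. In (c), first project $z$ and $\hat z$ onto the solution space of the perturbed equations, and then argue as in (a).

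For a finite nonnegative Borel measure $\lambda$ on $T$, of mass $|\lambda|$, write $g^\alpha_\lambda=\int g^\alpha_s\,d\lambda(s)$ and $\ell_\lambda=\int\ell_s\,d\lambda(s)$. Define the faces and multiplier sets
$$F_\alpha(u)=\{z\in G_\alpha\mid\langle u,z\rangle=\sigma_\alpha(u)\},$$
$$\Lambda_\alpha(u)=\{\lambda\ge0\mid\langle u,z\rangle-g^\alpha_\lambda(z)\le\sigma_\alpha(u)\ \text{ for all }z\in\mathbb R^m\},$$
and abbreviate $F=F_0$, $\Lambda=\Lambda_0$. Our criterion involves
$$D(u)=\sup_{z\in F(u)}\ \inf_{\lambda\in\Lambda(u)}\ell_\lambda(z),\qquad E(u)=\inf_{z\in F(u)}\ \inf_{\lambda\in\Lambda(u)}\ell_\lambda(z),\tag{3}$$
and the upper envelope $\overline D(u)=\limsup_{u'\to u}D(u')$. In all limits, $u'=u$ is allowed. Thus $E\le D\le\overline D$.

AM1 and AM2 are assumed in the next four lemmas.

**Lemma 2.2.** *There is $C$ such that, for small $\alpha\ge0$, we have $G_\alpha\subset\operatorname{int}B$ and $\rho_H(G_\alpha,G_0)\le C\alpha$. For these $\alpha$ and every $u$, the set $\Lambda_\alpha(u)$ contains a measure of mass at most $\kappa\|u\|$.*

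**Proof.** On $T\times B$ we have $g^\alpha-g^0=O(\alpha)$. By AM2, points of $G_0$ are within $O(\alpha)$ of $G_\alpha$, and points of $G_\alpha\cap B$ are within $O(\alpha)$ of $G_0$. For small $\alpha$, the convex set $G_\alpha$ therefore meets $B$ but not its boundary. This proves the first statement.

For $z\in B$, AM2 gives
$$\min_{|\lambda|\le\kappa\|u\|}\big(\langle u,z\rangle-g^\alpha_\lambda(z)\big)\le\langle u,z\rangle-\|u\|\operatorname{dist}(z,G_\alpha)\le\sigma_\alpha(u).$$
The measures involved form a weak* compact convex set. By the minimax theorem, one of them satisfies $\langle u,\cdot\rangle-g^\alpha_\lambda\le\sigma_\alpha(u)$ on all of $B$. Equality holds on $F_\alpha(u)\subset\operatorname{int}B$, so concavity extends the inequality to $\mathbb R^m$. □

We record two consequences. First, let $\alpha_k\to0$, $\alpha_k\ge0$, and $u_k\to u$. Cluster points of $z_k\in F_{\alpha_k}(u_k)$ lie in $F(u)$. A bounded sequence $\lambda_k\in\Lambda_{\alpha_k}(u_k)$ has a subsequence converging weak* to some $\lambda\in\Lambda(u)$, and along it $\ell_{\lambda_k}\to\ell_\lambda$ uniformly on $B$.

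Second, let $\varepsilon(\alpha)=\max_{T\times B}|(g^0-g^\alpha)/\alpha-\ell|$, which tends to $0$. Since $g^0_\lambda\le0$ on $G_0$ and $g^\alpha_\lambda\le0$ on $G_\alpha$, the definition of the multipliers gives
$$\Delta_\alpha(u)\ge\ell_\lambda(y)-|\lambda|\varepsilon(\alpha)\qquad\big(y\in F(u),\ \lambda\in\Lambda_\alpha(u)\big),\tag{4}$$
$$\frac{\langle u,z\rangle-\sigma_0(u)}{\alpha}\le\ell_\lambda(z)+|\lambda|\varepsilon(\alpha)\qquad\big(z\in G_\alpha,\ \lambda\in\Lambda(u)\big).\tag{5}$$

The next lemma is the formula of Gol'shtein and Hogan in the form needed here.

**Lemma 2.3.** *For each $u$, $\Delta_\alpha(u)\to D(u)$. Moreover, some $\bar\lambda\in\Lambda(u)$ satisfies $|\bar\lambda|\le\kappa\|u\|$ and $\ell_{\bar\lambda}\le D(u)$ on $F(u)$.*

**Proof.** The numbers $\Delta_\alpha(u)$ are bounded. Suppose $\alpha_k\downarrow0$ and $\Delta_{\alpha_k}(u)\to d$. Choose $z_k\in F_{\alpha_k}(u)$ and $\lambda_k\in\Lambda_{\alpha_k}(u)$ of mass at most $\kappa\|u\|$, and pass to limits $\bar z,\bar\lambda$ along a subsequence. By (4) and (5),
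$$\ell_{\bar\lambda}(y)\le d\le\ell_\lambda(\bar z)\qquad\big(y\in F(u),\ \lambda\in\Lambda(u)\big).$$
Hence $d=D(u)$, and $\bar\lambda$ has the required properties. □

To decide uniform convergence, we must let $u$ move with $\alpha$. Both resulting limits can be computed by means of the standard proximal regularization.

**Lemma 2.4.** $\displaystyle\liminf_{\alpha\downarrow0,\ u'\to u}\Delta_\alpha(u')=E(u)$.

**Proof.** Given $\alpha_k\downarrow0$ and $u_k\to u$, apply (4) with $y_k\in F(u_k)$ and bounded $\lambda_k\in\Lambda_{\alpha_k}(u_k)$. Passing to subsequences proves "$\ge$".

For the converse, fix $z\in F(u)$ and $\lambda\in\Lambda(u)$. Then
$$g^0_\lambda(z)\le0,\qquad \langle u,y-z\rangle\le g^0_\lambda(y)\quad\text{for all }y.\tag{6}$$
Let $y_\alpha$ minimize $g^\alpha_\lambda(y)-\langle u,y\rangle+\frac12\|y-z\|^2$ over $B$. Comparison with $z$, together with (6), gives
$$\tfrac12\|y_\alpha-z\|^2\le(g^\alpha_\lambda-g^0_\lambda)(z)+(g^0_\lambda-g^\alpha_\lambda)(y_\alpha)=O(\alpha).$$
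So $y_\alpha\in\operatorname{int}B$ for small $\alpha$, and $u_\alpha=u+z-y_\alpha$ is a subgradient of $g^\alpha_\lambda$ at $y_\alpha$. As $g_\lambda^\alpha\le0$ on $G_\alpha$, it follows that
$$\sigma_\alpha(u_\alpha)\le\langle u_\alpha,y_\alpha\rangle-g^\alpha_\lambda(y_\alpha).$$
Also $\sigma_0(u_\alpha)\ge\langle u_\alpha,z\rangle$. Using (6) again,
$$\alpha\Delta_\alpha(u_\alpha)\le\langle u,y_\alpha-z\rangle-g^\alpha_\lambda(y_\alpha)\le(g^0_\lambda-g^\alpha_\lambda)(y_\alpha)=\alpha\ell_\lambda(z)+o(\alpha).$$
Since $u_\alpha\to u$, the lower limit is at most $\ell_\lambda(z)$. Take the infimum over $z$ and $\lambda$. □

**Lemma 2.5.** $\displaystyle\limsup_{\alpha\downarrow0,\ u'\to u}\Delta_\alpha(u')=\overline D(u)$.

**Proof.** Lemma 2.3 gives "$\ge$". For the converse, let $u'$ be near $u$ and $z\in F_\alpha(u')$. Let $y$ be the projection of $z+u'$ onto $G_0$, and put $\nu=z+u'-y$. Then $y\in F(\nu)$, the vector $\nu$ stays bounded, and
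$$\alpha\Delta_\alpha(u')+\|z-y\|^2\le\langle u',z-y\rangle+\|z-y\|^2=\langle\nu,z\rangle-\sigma_0(\nu).\tag{7}$$
By Lemma 2.2, the right side is at most $C\alpha\|\nu\|$, and $\Delta_\alpha(u')\ge-C\|u'\|$. Hence $\|z-y\|^2=O(\alpha)$, and $\nu\to u$ as $\alpha\downarrow0$, $u'\to u$.

Take the multiplier $\bar\lambda\in\Lambda(\nu)$ of Lemma 2.3. By (7), (5) and the uniform continuity of $\ell$ on $T\times B$,
$$\Delta_\alpha(u')\le\ell_{\bar\lambda}(z)+o(1)=\ell_{\bar\lambda}(y)+o(1)\le D(\nu)+o(1).$$
This proves "$\le$". □

**Theorem 2.6.** *Let $G$ be given by (2) and satisfy AM1 and AM2.*

*(i) The infimum of the first-order error is*
$$\inf_{U,V\in\mathcal L(\mathbb R^m)}\ \limsup_{\alpha\downarrow0}\frac{\rho_H(G_\alpha+\alpha V,\ G_0+\alpha U)}{\alpha}=\frac12\max_{u\in\mathbb S}\big(\overline D(u)-E(u)\big).\tag{8}$$

*(ii) $\Delta_\alpha$ converges uniformly on $\mathbb S$ if and only if $D=E$ and $D$ is continuous.*

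*(iii) $G$ is directionally differentiable at $x$ in $v$ if and only if $D=E$ and $D$ is DS. The derivative is then any pair with $\delta^*(\cdot\mid U)-\delta^*(\cdot\mid V)=D$.*

**Proof.** By Lemmas 2.2, 2.4 and 2.5, the functions $E$ and $\overline D$ are bounded on $\mathbb S$, and are lower and upper semicontinuous respectively. For a continuous positively homogeneous $f$, the same lemmas and compactness give
$$\limsup_{\alpha\downarrow0}\ \max_{\mathbb S}|\Delta_\alpha-f|=\max_{\mathbb S}\,\max\{\overline D-f,\ f-E\}.\tag{9}$$
A uniform limit of $\Delta_\alpha$ is continuous and equals $D$. So (9) with $f=D$ proves (ii), and (iii) follows.

Let $\omega$ be the right side of (8). The quantity in (9) is always at least $\omega$. On the other hand, $\overline D-\omega\le E+\omega$ on $\mathbb S$. Hahn's insertion theorem says that, on a metric space, a continuous function can be placed between an upper semicontinuous function and a lower semicontinuous majorant. Hence some continuous $f$ makes (9) equal to $\omega$.

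DS functions form a vector lattice, since $|f_1-f_2|=2\max\{f_1,f_2\}-(f_1+f_2)$ for sublinear $f_1,f_2$. They include the norm and the linear functions, so they are dense in $C(\mathbb S)$ by the Stone–Weierstrass theorem. Approximating $f$ proves (i). □

If only right-hand sides are perturbed, each $\ell_s$ is constant and $D=E$ holds automatically. In general it is a separate requirement.

**Example 2.7.** In $\mathbb R^2$, consider
$$\operatorname{dist}(z,[-1,1]\times\{0\})\le1,\qquad z_2\le1+\alpha z_1 .$$
Slater's condition holds, $\ell_1=0$ and $\ell_2(z)=z_1$. For $u\in\mathbb S$ other than $(0,1)$, the second multiplier vanishes and $D(u)=E(u)=0$. At $u=(0,1)$, the inner infimum in (3) is $\min\{0,z_1\}$, where $|z_1|\le1$. Thus $D\equiv0$ but $E(0,1)=-1$.

The quotients $\Delta_\alpha$ converge pointwise to zero, yet (8) equals $1/2$. In particular, the limit in Definition 1.2 of Xia, Wang and Zhang (2003) must be understood as uniform.

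## 3. A finite criterion for linear and curved constraints

Now let
$$G(x)=\{z\in\mathbb R^m\mid A(x)z\le h(x),\ \ g_j(x,z)\le0,\ j=n+1,\dots,n+p\},\tag{10}$$
where $A(x)$ has $n$ rows and $p\ge0$. Write $A=A(x)$, with rows $a_i$, and put $b=h(x)$ and $g_j=g_j(x,\cdot)$. For the linear constraints, AM1 says that the directional derivatives $A'$, with rows $a_i'$, and $h'$ exist. Then
$$\ell_i(z)=h_i'-\langle a_i',z\rangle\qquad(i\le n).$$
Define
$$F_i=\{z\in G_0\mid\langle a_i,z\rangle=b_i\},\qquad I=\{i\le n\mid F_i\ne\emptyset\},$$
$$\beta_i=\min_{z\in F_i}\ell_i(z)\quad(i\in I),\qquad\beta_i=h_i'\quad(i\notin I).$$
The following assumption is vacuous when $p=0$.

**AM3** For $j>n$, the function $g_j$ is $C^3$ with positive definite Hessian, and $\ell_j$ is $C^2$. At each $z\in G_0$, no nontrivial linear combination of the gradients of the active $g_j$ lies in the span of the active rows $a_i$.

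By convexity, for any one point $z\in F(u)$, the set $\Lambda(u)$ consists of the pairs $(\lambda,\mu)\ge0$ that vanish on the constraints inactive at $z$ and satisfy
$$u=A^T\lambda+\sum_j\mu_j\nabla g_j(z).\tag{11}$$

We begin with a homogeneous form of the mixing lemma of Veselý and Zajíček (1989). A function is a *selection* of $f_1,\dots,f_r$ if at each point it agrees with one of them.

**Lemma 3.1.** *A continuous positively homogeneous selection $f$ of finitely many DS functions $f_k$ is DS.*

**Proof.** Since DS functions form a vector lattice, there is a sublinear $\theta$ such that
$$\theta+f_j-\sum_{k\in\mathcal K}|f_k-f_j|$$
is convex for every $j$ and every index set $\mathcal K$. Given $u$, take $\mathcal K=\{k\mid f_k(u)=f(u)\}$ and $j\in\mathcal K$. By continuity, $f$ is a selection of the $f_k$, $k\in\mathcal K$, near $u$. The displayed function therefore minorizes $f+\theta$ near $u$, with equality at $u$. So $f+\theta$ has, at every point, a local affine minorant that is exact there.

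A continuous function with this property is convex. Otherwise, restrict it to a suitable segment and subtract its chord, obtaining a positive maximum. At the last maximizer the local minorant must be constant, which produces later maximizers. Thus $f+\theta$ is sublinear. □

The next lemma is a standard basis argument; compare Walkup and Wets (1969). Put $P(b)=\{z\mid Az\le b\}$.

**Lemma 3.2.** *Let $P(b)$ be a nonempty polytope, $\beta\in\mathbb R^n$, and*
$$\pi(\nu)=\inf\{\beta^T\lambda\mid\lambda\ge0,\ A^T\lambda=\nu,\ b^T\lambda=\delta^*(\nu\mid P(b))\}.$$
*If $\pi(0)=0$, then for all small $t>0$ the polytope $P(b+t\beta)$ is nonempty and*
$$\delta^*(\cdot\mid P(b+t\beta))=\delta^*(\cdot\mid P(b))+t\pi .$$
*In particular, $\pi$ is a continuous selection of finitely many linear functions.*

**Proof.** The cone $\{\lambda\ge0\mid A^T\lambda=0\}$ has finitely many generators. Each satisfies $b^T\lambda\ge0$, and equality implies $\beta^T\lambda\ge0$. By Farkas' lemma, $P(b+t\beta)\ne\emptyset$ for $0\le t\le t_0$, with some $t_0>0$.

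For each nonsingular $m\times m$ submatrix $A_J$, the slacks of $z_J(t)=A_J^{-1}(b+t\beta)_J$ are affine in $t$. Decrease $t_0$ so that all these slacks have constant sign on $(0,t_0]$.

Given $\nu$, choose an optimal basis $J$ for maximizing $\langle\nu,\cdot\rangle$ over $P(b+t_0\beta)$, with dual solution $\lambda$. The basis stays feasible, and hence optimal, on $[0,t_0]$. The optimal value is therefore $(b+t\beta)^T\lambda$ on that interval. So $\lambda$ is admissible in the definition of $\pi(\nu)$, and weak duality at $t_0$ shows that it attains the infimum. □

The following lemma handles the interaction of flat and curved parts of the boundary.

**Lemma 3.3.** *Let $P(b)$ be a polytope and $G_0=\{z\in P(b)\mid g_j(z)\le0\text{ for all }j\}\neq\emptyset$, with the $g_j$ as in AM3. Then multipliers exist for every $u$, their part $\mu=\mu(u)$ is unique, and $F(u)$ is a singleton if $\mu(u)\ne0$. For arbitrary $C^2$ functions $\phi_j$, the function*
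$$\Phi(u)=\sum_j\mu_j(u)\,\phi_j(z(u)),\qquad z(u)\in F(u),$$
*is DS.*

**Proof.** At a point of $G_0$, AM3 provides a direction orthogonal to the active rows along which all active $g_j$ strictly decrease. Hence some $\hat z\in P(b)$ has $g_j(\hat z)<0$ for all $j$, and the Kuhn–Tucker theorem gives multipliers. Uniqueness of $\mu$ follows from (11) and AM3. If $\mu\ne0$, the Lagrangian is strictly concave, so $F(u)$ is a singleton. Thus $\Phi$ is well defined and positively homogeneous.

Evaluating the Lagrangian at $\hat z$ shows that $\mu(u)$ is locally bounded. By Carathéodory's theorem we may choose $\lambda=\lambda(u)$ supported on independent rows, and then it too is locally bounded. The Kuhn–Tucker conditions pass to limits. By uniqueness, $\mu$ and $\Phi$ are continuous.

We use induction on $m$, the case $m=0$ being trivial. By compactness and Lemma 3.1, it suffices to show that, near each $u_0\in\mathbb S$, the restriction of $\Phi$ to $\mathbb S$ is a selection of finitely many DS functions.

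*Case 1: $\mu(u_0)\ne0$.* For $u$ near $u_0$, let $J$ and $J'$ be the supports of $\lambda(u)$ and $\mu(u)$. Then $(z(u),\lambda_J,\mu_{J'})$ solves the square system
$$A_J^T\lambda_J+\sum_{j\in J'}\mu_j\nabla g_j(z)=u,\qquad A_Jz=b_J,\qquad g_j(z)=0\quad(j\in J').$$
Shrink the neighborhood so that every pair $(J,J')$ that occurs does so along a sequence tending to $u_0$. Along all such sequences, the solutions tend to the same solution at $u_0$. Indeed, $z(u)\to z(u_0)$, $\mu(u)\to\mu(u_0)$, and $A_J$ has independent rows.

At this limit the constraint gradients are independent by AM3, and $\sum_{j\in J'}\mu_j(u_0)\nabla^2g_j(z(u_0))$ is positive definite. So the Jacobian is nonsingular. By the implicit function theorem, $\Phi$ is a selection of finitely many $C^2$ functions near $u_0$. (This is the usual argument for piecewise smoothness; see Ralph and Dempe (1995).)

On $\mathbb S$, each of these functions agrees near $u_0$ with a $C^2$ function defined on the whole sphere. The homogeneous extension of the latter is DS, because adding a large multiple of the norm makes it convex.

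*Case 2: $\mu(u_0)=0$.* Let $Q$ be the face of $P(b)$ on which $\langle u_0,\cdot\rangle$ is maximal, and let $L=\operatorname{aff}Q$. Then $\dim L<m$. Put
$$\nu(u)=u-\sum_j\mu_j(u)\nabla g_j(z(u)).\tag{12}$$
By (11), $z(u)$ maximizes $\langle\nu(u),\cdot\rangle$ over $P(b)$. Since $\nu(u)\to u_0$ and $P(b)$ has finitely many vertices, $z(u)\in Q$ for $u$ near $u_0$.

Let $\Pi$ be the orthogonal projection onto the direction space of $L$. Its kernel is spanned by the rows active on all of $Q$. Consequently the system restricted to $L$ again satisfies the hypotheses of the lemma. Let $\Phi_L$ be its associated function. Applying $\Pi$ to (11) shows that $z(u)$ and $\mu(u)$ are a maximizer and the curved multiplier of the restricted problem for $\Pi u$. Hence $\Phi(u)=\Phi_L(\Pi u)$ near $u_0$, and $\Phi_L\circ\Pi$ is DS by induction. □

**Theorem 3.4.** *Let $G$ be given by (10) and satisfy AM1–AM3. The following are equivalent.*

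*(a) $G$ is directionally differentiable at $x$ in $v$.*

*(b) $\Delta_\alpha$ converges uniformly on $\mathbb S$.*

*(c) $D(a_i)\le\beta_i$ for every $i\in I$.*

*If these hold and $p=0$, then for all sufficiently large $N$ the derivative is*
$$\big[\,\{w\mid Aw\le\beta+Nh(x)\},\ \ \{w\mid Aw\le Nh(x)\}\,\big].\tag{13}$$

**Proof.** Clearly (a) implies (b). If (b) holds, then $D=E$ by Theorem 2.6. For $i\in I$ we have $F(a_i)=F_i$, and the unit mass at $i$ belongs to $\Lambda(a_i)$. Hence $D(a_i)=E(a_i)\le\beta_i$, which is (c).

Assume (c). If $P(b)$ is unbounded, append the constant inequalities of a box containing $B$ in its interior. This changes neither $G_\alpha$ for small $\alpha$, nor the assumptions, nor $D$ and $E$.

Let $z\in F(u)$ and $(\lambda,\mu)\in\Lambda(u)$. By (11) and sublinearity,
$$\sigma_\alpha(u)\le\sum_i\lambda_i\sigma_\alpha(a_i)+\sum_j\mu_j\sigma_\alpha(\nabla g_j(z)).$$
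Equality holds at $\alpha=0$, because $z$ maximizes every functional occurring with a positive coefficient. Therefore
$$D(u)\le\sum_i\lambda_iD(a_i)+\sum_j\mu_jD(\nabla g_j(z)).$$

If $\lambda_i>0$, then $z\in F_i$ and $D(a_i)\le\beta_i\le\ell_i(z)$. If $\mu_j>0$, strict convexity gives $F(\nabla g_j(z))=\{z\}$. The unit mass at $j$ is a multiplier for this direction, so $D(\nabla g_j(z))\le\ell_j(z)$. Thus
$$D(u)\le\beta^T\lambda+\sum_j\mu_j\ell_j(z)\le\ell_{(\lambda,\mu)}(z).$$

Take the infimum over $z$ and the multipliers. The right side becomes $E(u)\le D(u)$. In the middle, $\mu=\mu(u)$. By complementary slackness, $\lambda$ ranges over the set defining $\pi(\nu(u))$, with $\nu$ given by (12). We obtain
$$D(u)=E(u)=\pi(\nu(u))+\sum_j\mu_j(u)\ell_j(z(u)).\tag{14}$$
At $u=0$ this gives $\pi(0)=0$, so Lemma 3.2 applies.

By Lemma 3.3, the last sum in (14) and every coordinate of $\nu$ are DS. By Lemma 3.2, $\pi\circ\nu$ is a continuous homogeneous selection of finitely many DS functions, and so it is DS by Lemma 3.1. Theorem 2.6 now gives (a).

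If $p=0$, then $D=\pi$, and (13) follows from Lemma 3.2 with $t=1/N$. □

**Corollary 3.5.** *Let $p=0$, and assume AM1 and AM2. Directional differentiability can be decided by at most $2n$ linear programs, hence in polynomial time when $A,b,A',h'$ are rational.*

**Proof.** One program finds $\beta_i$ or shows that $i\notin I$. For $i\in I$,
$$\Lambda(a_i)=\{\lambda\ge0\mid A^T\lambda=a_i,\ b^T\lambda=b_i\}.$$
Dualizing the inner infimum in (3) gives
$$D(a_i)=\max_{z,w,\tau}\{\langle a_i,w\rangle+\tau b_i\mid Az\le b,\ \langle a_i,z\rangle=b_i,\ Aw+\tau b+A'z\le h'\}.\qquad\square$$

**Corollary 3.6.** *(i) Under AM1–AM3, $G$ is directionally differentiable if $a_i'\in\mathbb Ra_i$ for all $i\in I$.*

*(ii) Suppose that AM1 holds, $p=0$, and $G_0$ is an $m$-dimensional polytope whose rows define distinct facets. Then the condition in (i) is also necessary.*

*(iii) The mapping (1) is directionally differentiable whenever $h'$ exists, $G_0$ is bounded, and $G_\alpha\ne\emptyset$ for small $\alpha\ge0$. Its derivative is (13) with $\beta=h'$.*

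**Proof.** In (i), $\ell_i$ is constant on $F_i$, so $D(a_i)\le\max_{F_i}\ell_i=\beta_i$.

In (ii), Slater's condition holds. Only row $i$ is active in the relative interior of $F_i$, so $\Lambda(a_i)$ consists of the unit mass at $i$. Condition (c) forces $\ell_i$ to be constant on this facet, which means $a_i'\in\mathbb Ra_i$.

Part (iii) follows from (i) and Remark 2.1(b). □

Part (iii) has a converse that needs none of AM1–AM3.

**Theorem 3.7.** *For small $\alpha\ge0$, let $G_\alpha$ be a nonempty polytope given by at most $n$ linear inequalities, whose coefficients depend arbitrarily on $\alpha$. The following are equivalent.*

*(a) $G$ is directionally differentiable at $x$ in $v$.*

*(b) $\Delta_\alpha$ converges uniformly on $\mathbb S$.*

*(c) There are $\bar A,\bar b,\bar d$ such that $R_\alpha=\{z\mid\bar Az\le\bar b+\alpha\bar d\}$ is nonempty for small $\alpha\geq 0$, $R_0=G_0$, and $\rho_H(G_\alpha,R_\alpha)=o(\alpha)$.*

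*In this case the derivative is represented by a pair of polytopes.*

**Proof.** By Corollary 3.6(iii), (c) implies (a) and the last statement. Clearly (a) implies (b).

Assume (b), and let $f$ be the continuous limit. Write $G_\alpha=\operatorname{conv}\{z_1^\alpha,\dots,z_M^\alpha\}$ with $M$ independent of $\alpha$. For a vertex $y$ of $G_0$, the normal cone $\mathcal N_y$ has nonempty interior, and on this cone
$$\Delta_\alpha(u)=\max_k\langle u,w_k^\alpha\rangle,\qquad w_k^\alpha=(z_k^\alpha-y)/\alpha .$$
Choose a sequence $\alpha\downarrow0$ along which each $w_k^\alpha$ converges or tends to infinity in norm. Let $W_y$ be the finite set of limits.

A vector attaining the maximum at $u\in\operatorname{int}\mathcal N_y$ satisfies
$$\langle u'-u,w_k^\alpha\rangle\le\Delta_\alpha(u')-\Delta_\alpha(u)$$
for $u'$ near $u$, and so stays bounded. Hence $f=\max_{w\in W_y}\langle\cdot,w\rangle$ on $\operatorname{int}\mathcal N_y$, and by continuity on $\mathcal N_y$.

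Thus $\mathbb R^m$ is covered by finitely many polyhedral cones on which both $\sigma_0$ and $f$ are linear. Let $\Gamma$ be a finite set containing generators of all these cones. For sufficiently small $t>0$,
$$\langle u,y+tw\rangle\le\sigma_0(u)+tf(u)$$
for all $u\in\Gamma$, all vertices $y$ and all $w\in W_y$. This follows from the formula for $f$ when $u\in\mathcal N_y$, and from $\langle u,y\rangle<\sigma_0(u)$ otherwise. By linearity on the cones, the inequality holds for every $u$.

Consequently $Q=\operatorname{conv}\bigcup_y(y+tW_y)$ has support function $\sigma_0+tf$. For $0\le\alpha\le t$, the polytope $R_\alpha=(1-\alpha/t)G_0+(\alpha/t)Q$ has support function $\sigma_0+\alpha f$. It is therefore described by the inequalities $\langle u,z\rangle\le\sigma_0(u)+\alpha f(u)$, $u\in\Gamma$, and (c) follows. □

**Remark 3.8.** The error bound, the independence condition and positive definiteness cannot simply be omitted from Theorem 3.4.

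(a) Without AM2, first-order data do not determine the answer. Consider
$$0\le z_1\le1,\qquad0\le z_2\le1,\qquad0\le z_3\le\gamma\alpha^2(z_1-\alpha z_2).$$
The data $A,b,A',h'$ do not depend on $\gamma$. For $\gamma=0$ the mapping is constant. For $\gamma=1$ it is within $\alpha^2$ of $\{\alpha z_2\le z_1\le1,\ 0\le z_2\le1\}\times\{0\}$, which is not differentiable by Corollary 3.6(ii) applied in the plane.

(b) The planar system $\|z\|^2\le1$, $z_2\le1-\alpha$ satisfies condition (c) and all assumptions except independence. Here $D(0,1)=-1$, while $D=0$ elsewhere on $\mathbb S$. So $G$ is not differentiable.

(c) The system
$$z_2\ge-1,\qquad z_2+z_1^2\le0,\qquad z_1+z_3^2\le\alpha$$
is bounded, has a Slater point and independent active gradients, and satisfies condition (c). Its Hessians are only semidefinite. The multipliers are unique and continuous in $u$, and $D=E$ is the multiplier of the last constraint. So $\Delta_\alpha$ converges uniformly.

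For $u=(0,1,4t^3)$ with $|t|<1$, the point $(-t^2,-t^4,t)$ is optimal, with multipliers $(0,1,2t^2)$. Hence $D(0,1,4t^3)=2t^2$. This function is not Lipschitz in $u$, so it is not DS, and $G$ is not differentiable.

**Remark 3.9.** Xia, Wang and Zhang (2003) give the derivative of (1) as $[P(h'_++N\mathbf e),\,P(h'_-+N\mathbf e)]$, where $\mathbf e=(1,\dots,1)^T$ and $h'_\pm$ are the positive and negative parts of $h'$. This formula can fail under their hypotheses.

Take the rows $(\pm1,0,1)/\sqrt2$, $(0,\pm1,1)/\sqrt2$ and $(0,0,-1)$. Let $h(x)=x$ near $(1,1,2,2,1)$, and $v=(1,0,0,0,0)$. The polytopes are simple and have five facets. For positive $b$,
$$\delta^*((0,0,1)\mid P(b))=\min\{b_1+b_2,\ b_3+b_4\}/\sqrt2 .$$
So $D(0,0,1)=1/\sqrt2$, whereas their pair gives $0$. The cause is that $P(\mathbf e)$ and $G(x)$ have different normal fans. Formula (13) avoids this by using $Nh(x)$ in place of $N\mathbf e$.

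## 4. Application to linear programming

Let $S(x)$ be the optimal set of
$$\min\ c(x)^Tz\quad\text{s.t.}\quad A(x)z\le h(x).\tag{15}$$
We keep the notation $A,b,a_i,\ell_i$ of Section 3 and make one assumption.

**AM4** The derivatives $A'$ and $h'$ exist, and $c(x+\alpha v)\to c(x)$ as $\alpha\downarrow0$. The set $S(x)$ is nonempty and bounded, and the active rows are independent at each of its points.

The Kuhn–Tucker multiplier of (15) at $x$ is then unique. Let $J$ be its support, and put
$$S_i=\{z\in S(x)\mid\langle a_i,z\rangle=b_i\}.$$

**Theorem 4.1.** *Under AM4, $S$ is directionally differentiable at $x$ in $v$ if and only if both of the following hold.*

*(i) $c(x+\alpha v)\in\operatorname{span}\{a_i(x+\alpha v)\mid i\in J\}$ for all small $\alpha>0$.*

*(ii) $\ell_i$ is constant on $S_i$ whenever $S_i\ne\emptyset$.*

*In that case let $\beta_i$ be this constant, with $\beta_i=h_i'$ if $S_i=\emptyset$. For all large $N$ the derivative is $[S^+,S^-]$, where*
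$$S^+=\{w\mid Aw\le\beta+Nb,\ A_Jw=(\beta+Nb)_J\},\qquad S^-=NS(x),$$
*and*
$$\rho_H(S(x+\alpha v),S(x))=\alpha\,\rho_H(S^+,S^-)+o(\alpha).$$

**Proof.** Let $H_\alpha$ be the set of feasible points at $x+\alpha v$ at which all rows in $J$ are active. By complementary slackness, $H_0=S(x)$. Independence gives a point $\hat z\in S(x)$ whose active set is exactly $J$. By Remark 2.1(c), the system defining $H_\alpha$ satisfies AM1 and AM2.

If $S$ is differentiable, there are $z_\alpha\in S(x+\alpha v)$ tending to $\hat z$. For small $\alpha$, only rows in $J$ can be active at $z_\alpha$. The Kuhn–Tucker conditions then give (i).

Conversely, under (i) we can write
$$-c(x+\alpha v)=\sum_{i\in J}\lambda_i^\alpha\,a_i(x+\alpha v).$$
The coefficients converge to the positive multipliers at $x$. Since $H_\alpha\ne\emptyset$, it follows that $S(x+\alpha v)=H_\alpha$ for small $\alpha$.

It remains to apply Theorem 3.4 to $H$. Its rows are the $a_i$, together with $-a_i$ for $i\in J$, and the contact set of $\pm a_i$ is $S_i$. Suppose $S_i\neq\emptyset$. By independence, every multiplier for $\pm a_i$ has net coefficient $\pm1$ on $a_i$ and $0$ on the other rows. Hence
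$$D(\pm a_i)=\max_{S_i}(\pm\ell_i).$$
Condition (c) of Theorem 3.4 is therefore exactly (ii), and (13) gives $[S^+,S^-]$. The last formula follows by taking uniform norms of the difference quotients. □

**Remark 4.2.** If $A$ and $c$ are constant, both conditions hold automatically. That case is covered, at the level of support functions and without nondegeneracy, by Liu, Bunea and Niles-Weed (2023). Under AM4, Theorem 4.1 identifies exactly which perturbations of the matrix and the cost preserve differentiability.
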